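\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{bbm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbb{P}}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lh}{\lesssim_h}

\title{Absolute regularity for associated multivariate point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
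The strong mixing coefficient of a positively associated point process is bounded by its covariances, and this is how mixing rates have been obtained for Hawkes processes.
We ask whether covariances also control the coefficient of absolute regularity $\beta(\tau)$, and find a sharp threshold.
For a stationary associated process on the integers with $d$ binary components and covariances $\mathcal O(\theta^n)$, we have $\beta(\tau)=\mathcal O(\theta^\tau)$ if $\theta<2^{-d}$.
For every $\theta>2^{-d}$, the coefficient can instead stay above $ce^{-\varepsilon\tau}$, with $c$ fixed and $\varepsilon$ arbitrarily small.
As an application, we construct a stationary associated point process on the line which is strongly mixing faster than any power but is not absolutely regular.
\end{abstract}

\section{Introduction}

A point process is positively associated when any two increasing functions of it are non-negatively correlated.
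Introduced for random vectors by \citet{Esary1967}, this property holds for Poisson cluster processes \citep{Burton1985}, and in particular for linear Hawkes processes.
It is useful because it allows second-order quantities, which can be computed or estimated, to govern the dependence between general functions of the process \citep{Newman1980,Bulinski2007}.

Strong mixing is a case in point.
\citet{Poinas2019} bounded the $\alpha$-mixing coefficient of an associated point process by the covariance of its counts, and \citet{Cheysson2022} derived from this a mixing rate for the Hawkes process.
\citet{Boly2023} extended both results to the multivariate case.
Arguments based on the coupling lemma of \citet{Berbee1979}, however, need the stronger property of absolute regularity, or $\beta$-mixing \citep{Volkonskii1959,Bradley2005}.
The closest result in this direction is due to \citet{Poinas2019b}.
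It does not use association, but it involves the intensity functions of all orders, and it concerns two regions of bounded volume rather than the whole past and future.

In this work, we ask whether association turns the decay of covariances into absolute regularity.
For simple $d$-variate point processes on the integers, the answer changes abruptly at the rate $2^{-dn}$.
Any faster exponential decay is inherited by the $\beta$-mixing coefficient.
A slower exponential decay guarantees no rate of $\beta$-mixing at all, even for stationary processes whose covariance function is known exactly.
We also show that absolute regularity holds as soon as the decay exponent of the covariances exceeds the entropy of the process.

The positive results have short proofs, and most of the paper is devoted to the counterexamples.
Association is usually established by writing a process as an increasing function of independent variables \citep{Harris1960}.
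\citet{Kahn2022} and \citet{Gladkov2023} showed, with an example on three sites, that this is not always possible, and it is not possible here.
Instead, we insert long signed words into a discrete-time Hawkes process, and show that the positive correlations of that process absorb the perturbation.
Two ingredients come from elsewhere.
The signs form a two-source extractor in the sense of \citet{Chor1988}.
The perturbed law is a hard-core expansion like that of \citet{Shearer1985}, and its positivity follows from the induction of \citet{Dobrushin1996} (see also \citealp{Scott2005}).

Section \ref{sec:def} gives the definitions and Section \ref{sec:main} states the results.
The proofs are in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:line}.

\section{Main definitions}\label{sec:def}

\subsection{Notation}

We write $\lVert\cdot\rVert_1$ for the $\ell^1$-norm of a vector or of a signed measure on a finite set, and $\lVert\cdot\rVert_\infty$ for the supremum norm.
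For two random elements $U$ and $V$, set
\[
\beta(U,V)=\sup_{E}\,\bigl|\P_{(U,V)}(E)-(\P_U\otimes\P_V)(E)\bigr|,
\]
the supremum being over measurable sets. Restricting it to product sets defines $\alpha(U,V)$.
For a stationary point process $\N=(N_1,\dots,N_d)$, the coefficients $\alpha_\N(\tau)$ and $\beta_\N(\tau)$ are obtained by taking for $U$ and $V$ the restrictions of $\N$ to $(-\infty,0]$ and to $(\tau,\infty)$.
The process is absolutely regular if $\beta_\N(\tau)\to0$.
A point process on $\mathbb Z$ with simple components is identified with a sequence $\X=(X_t)_{t\in\mathbb Z}$ in $\{0,1\}^d$. Its covariance function is
\[
\kappa_\X(n)=\Cov\bigl(\lVert X_0\rVert_1,\lVert X_n\rVert_1\bigr).
\]

\subsection{Associated point processes}

Configurations are ordered by inclusion, and \emph{increasing} means non-decreasing.
The process $\N$ is associated if $\Cov(f(\N),g(\N))\ge0$ for all bounded measurable increasing $f$ and $g$.
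Association is preserved by increasing maps and independent products, and by limits of laws on $\{0,1\}^T$.

We use two known inequalities.
Let $(Z_i)$ be a finite associated family of binary variables. If changing $Z_i$ changes $f$ by at most $a_i$ and $g$ by at most $a_i'$, then \citep{Newman1980,Bulinski2007}
\begin{equation}\label{eqn:newman}
\lvert\Cov(f(Z),g(Z))\rvert\le\sum_{i,j}a_ia_j'\Cov(Z_i,Z_j).
\end{equation}
For an associated point process with finite second moments, \citet[Proposition 4.1]{Boly2023} gives
\begin{equation}\label{eqn:alpha}
\alpha_\N(\tau)\le R_\N(\tau):=\sup_{s>0}\,\Cov\bigl(\lVert\N((-s,0])\rVert_1,\lVert\N((\tau,\tau+s])\rVert_1\bigr).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Absolute regularity on the integers}

By \eqref{eqn:alpha}, the condition $\kappa_\X(n)=\mathcal O(\theta^n)$ implies $\alpha_\X(\tau)=\mathcal O(\theta^\tau)$ for every $\theta<1$.
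Our first result gives the same conclusion for $\beta_\X$ when $\theta$ is small.

\begin{theorem}\label{thm:upper}
Let $\X$ be a stationary associated sequence in $\{0,1\}^d$.
\begin{enumerate}
\item[(a)] For every integer $\tau\ge0$,
\[
\beta_\X(\tau)\le 2^{d-1}\sum_{n\ge1}n\,2^{dn}\,\kappa_\X(\tau+n).
\]
In particular, if $\kappa_\X(n)=\mathcal O(\theta^n)$ with $\theta<2^{-d}$, then $\beta_\X(\tau)=\mathcal O(\theta^\tau)$.
\item[(b)] If $\kappa_\X(n)=\mathcal O(e^{-an})$ for some $a$ larger than the entropy rate of $\X$ (in nats), then $\X$ is absolutely regular.
\end{enumerate}
\end{theorem}

The main result is that the constant $2^{-d}$ is exact.

\begin{theorem}\label{thm:lower}
Let $2^{-d}<\theta<1$. There exist a constant $c>0$ and a function $\kappa(n)=\mathcal O(\theta^n)$ with the following property.
For every $\varepsilon>0$, there is a stationary associated sequence $\X$ in $\{0,1\}^d$ such that $\kappa_\X=\kappa$ and
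\[
\beta_\X(\tau)\ge c\,e^{-\varepsilon\tau}\qquad\text{for all }\tau\ge0.
\]
\end{theorem}

Thus, among stationary associated sequences with covariances $\mathcal O(\theta^n)$, the supremum of $\limsup_\tau\beta_\X(\tau)^{1/\tau}$ is at most $\theta$ below the threshold and equals $1$ above it.
Since $c$ does not depend on $\varepsilon$, no function tending to zero bounds $\beta_\X$ for all such sequences with covariance function $\kappa$.
We do not treat the case $\theta=2^{-d}$. We also leave open whether a single stationary associated sequence with exponentially decaying covariances can fail to be absolutely regular.

\begin{remark}
Suppose that two binary vectors $U,V$ are increasing functions of finitely many independent real variables. Then $\beta(U,V)\le2\Cov(\lVert U\rVert_1,\lVert V\rVert_1)$.
Indeed, replace the arguments of $V$ by independent copies, one at a time.
Each step changes $\E F(U,V)$ by half the mean of a mixed second difference of $F$, which vanishes unless both $U$ and $V$ move.
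When they do, this difference is at most $2$ in absolute value if $0\le F\le1$, and at least $1$ if $F(u,v)=\lVert u\rVert_1\lVert v\rVert_1$.
The processes of Theorem \ref{thm:lower} therefore cannot, for small $\varepsilon$, be obtained from Harris's inequality, even as limits.
\end{remark}

\subsection{An application to point processes on the line}

By superposing pieces of these processes, we find that \eqref{eqn:alpha} has no counterpart for $\beta_\N$ in continuous time, whatever polynomial rate is assumed.

\begin{proposition}\label{prop:line}
There is a stationary, simple, associated point process $N$ on $\R$ such that $N((0,1])$ has finite moments of all orders, $R_N(\tau)=\mathcal O(\tau^{-\gamma})$ for every $\gamma>0$, and $\beta_N(\tau)=1$ for every $\tau$.
\end{proposition}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $\xi$ and $\zeta$ be bounded, integer-valued, increasing functions of $\X$.
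The numbers $D(x,y)=\Cov(\1_{\{\xi\ge x\}},\1_{\{\zeta\ge y\}})$ are non-negative, and they sum to $\Cov(\xi,\zeta)$ by Hoeffding's identity \citep{Lehmann1966}.
Since
\[
\P(\xi=x,\zeta=y)-\P(\xi=x)\P(\zeta=y)=D(x,y)-D(x+1,y)-D(x,y+1)+D(x+1,y+1),
\]
we get
\begin{equation}\label{eqn:hoeffding}
\beta(\xi,\zeta)\le2\Cov(\xi,\zeta).
\end{equation}

Set $U=(X_0,X_{-1},\dots,X_{-s})$ and $V=(X_{\tau+1},\dots,X_{\tau+1+s})$, so that $\beta(U,V)\uparrow\beta_\X(\tau)$ as $s\to\infty$.
With $\varphi(x)=\sum_{l=1}^d2^{l-1}x_l$, the codes
\[
\xi=\sum_{i=0}^s2^{di}\varphi(X_{-i}),\qquad\zeta=\sum_{j=0}^s2^{dj}\varphi(X_{\tau+1+j})
\]
are increasing and determine $U$ and $V$.
Hence $\beta(U,V)\le2\cdot4^{d-1}\sum_{i,j\ge0}2^{d(i+j)}\kappa_\X(\tau+1+i+j)$, which is (a).

For (b), choose $a'$ strictly between the entropy rate and $a$.
Call a value $z$ of $U$ typical if $\P(X_0=z_0,\dots,X_{-i}=z_i)\ge M^{-1}e^{-a'i}$ for all $i\le s$, and likewise for $V$.
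The process is ergodic by \eqref{eqn:alpha}. Given $\varepsilon>0$, the Shannon--McMillan--Breiman theorem therefore provides an $M$ such that $U$ and $V$ are each typical with probability at least $1-\varepsilon$, for all $s$ and $\tau$.

Let $\xi'$ be the number of typical values whose code is at most $\xi$, and define $\zeta'$ similarly.
These functions are increasing, and they are injective on typical values. Thus $\beta(U,V)\le\beta(\xi',\zeta')+4\varepsilon$.
Changing $X_{-i}$ changes $\xi'$ by at most $Me^{a'i}$: the values lying between the old code and the new one share all coordinates beyond $i$, and typical values have at most $Me^{a'i}$ distinct initial segments $(z_0,\dots,z_i)$.
By \eqref{eqn:hoeffding} and \eqref{eqn:newman},
\[
\beta_\X(\tau)\le4\varepsilon+2M^2\sum_{i,j\ge0}e^{a'(i+j)}\kappa_\X(\tau+1+i+j),
\]
and the sum tends to zero as $\tau\to\infty$.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

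It suffices to treat $d=1$: for general $d$, use the parameter $\theta^{1/d}>1/2$ and group the letters of the binary sequence into consecutive $d$-tuples.
The first subsection gives the construction and reduces the theorem to a series of lemmas, which are then proved in turn.

\subsection{Layout of the proof}

Fix $\theta\in(1/2,1)$. Choose an integer $k$ such that $r=\theta^k$ and $\rho=(r/k)^{1/k}$ satisfy
\begin{equation}\label{eqn:k}
\Bigl(\frac{1+r}{1-r}\Bigr)^{k+2}\le2,\qquad(2\rho)^{k+2}>2^{80}.
\end{equation}
This is possible because $\rho\to\theta$ as $k\to\infty$, and it forces $k+2>80$ and $r<1/200$. Put $\ell=k+3$.
Constants $C,c>0$ may change from line to line but depend only on $\theta$ and $k$.
We write $x\lesssim y$ for $x\le Cy$, and $x\lh y$ for $x\le C^{3^h}y$.
Intervals are intervals of integers.

\paragraph{The reference chain.}
A \emph{context} is a word $b\in\{0,1\}^k$; a longer word used as a context stands for its last $k$ letters.
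Let $(Y_t)$ be the Markov chain of order $k$ with transition probabilities
\[
p(1\mid b)=\frac{1-r}2+\frac rk\lVert b\rVert_1 .
\]
This is a discrete-time linear Hawkes process.
Denote by $\mu_T^b$ the law of $(Y_1,\dots,Y_T)$ started from $b$, and by $\mu_T$ its stationary version.
The stationary covariance function satisfies $\kappa(n)=(r/k)\sum_{j=1}^k\kappa(n-j)$ for $n\ge1$. Hence $0\le\kappa(n)\le\theta^n/4$ by induction.

In this section, $\E$ and $\Cov$ without a subscript refer to the chain started from an arbitrary fixed context $b$.
For an increasing function $F$ on $\{0,1\}^T$, set
\[
\partial_iF=\E[F\mid Y_{<i},Y_i=1]-\E[F\mid Y_{<i},Y_i=0].
\]
Let $\osc_JF(x)$ be the increase of $F(x)$ when the letters in $J\cap[1,T]$ go from all $0$ to all $1$.
Let $I_i(F)$ be the mean of $\osc_{\{i\}}F$ under the \emph{uniform} measure.

\begin{lemma}\label{lem:chain}
We have $\mu_T^{b'}\le2\mu_T^b$ for all $b,b'$. If $F$ and $G$ are increasing on $\{0,1\}^T$, then $\partial_iF\ge0$ and:
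\begin{enumerate}
\item[(a)] $\frac15\E[\partial_iF]\E[\partial_iG]\le\Cov(F,G)\le\sum_{s=1}^T\E[\partial_sF\,\partial_sG]$ for every $i$;
\item[(b)] $\E[\osc_JF\mid Y_{<i}]\lesssim\partial_iF$ for $J\subset[i,i+\ell]$;
\item[(c)] $\rho^{s-i}(1-r)^TI_s(F)\lesssim\E[\partial_iF]$ for $i\le s\le T$;
\item[(d)] $\sum_y\mu_{T-s}(y)\,\partial_i[F(\cdot,y)]\le2\,\partial_iF$ for $i\le s\le T$, where $y$ stands for the last $T-s$ letters.
\end{enumerate}
\end{lemma}

\paragraph{Blocks and signs.}
For a large integer $m$, set
\[
L=(k+2)m,\qquad L'=L+m,\qquad n=2L+m,\qquad j=\lfloor L/5\rfloor,\qquad M=\lfloor(2\rho)^j4^{-m}\rfloor .
\]
Cut $[1,L]$ into $m$ \emph{cells} of length $k+2$. The $k$ inner sites of each cell are \emph{data sites}, and the \emph{data} of a word are its letters at these sites.
The other sites are grouped into \emph{pads}: the singletons $\{1\}$ and $\{L\}$, and the $m-1$ pairs of adjacent sites where two cells meet.
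A measure \emph{vanishes over} a set of sites if its sum over the letters at those sites is zero, whatever the other letters.

\begin{lemma}\label{lem:blocks}
For $m$ large, there are a complex measure $\lambda$ on $\{0,1\}^L$ and sets $A\subset B\subset\{0,1\}^L$, membership in which depends only on the data, such that:
\begin{enumerate}
\item[(a)] $\lambda$ vanishes over every pad, and $\pi=\lvert\lambda\rvert$ is a probability measure with $\pi\lesssim\mu_L^b$ for all $b$;
\item[(b)] $c/L\le\pi(A)\le C/L$ and $\pi(B)\ge1/2$;
\item[(c)] every word of $B$ has at least $j$ zeros and $j$ ones in $(j,L-j]$;
\item[(d)] if two words of $B$ occur in a longer word with a shift in $[1,m]$, they have different data;
\item[(e)] if $\cA$ is the set of prefixes of the words of $A\times\{0,1\}^{n-L}$, the empty prefix included, then every word has at most $K=8(k+2)$ suffixes in $\cA$.
\end{enumerate}
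\end{lemma}

Call a matrix $H$ of signs, indexed by pairs of data, \emph{good} if
\begin{equation}\label{eqn:extractor}
\Bigl|\sum_{x,y}H(x,y)a(x)a'(y)\Bigr|\le8\sqrt{L/M}
\end{equation}
for all complex vectors $a,a'$ with $\ell^1$-norm at most $1$ and supremum norm at most $1/M$.

\begin{lemma}\label{lem:signs}
A matrix of independent uniform signs is good with probability tending to $1$ as $m\to\infty$.
\end{lemma}

Given a good $H$, regarded as a function of two words through their data, define
\[
\Lambda(u,v)=\1_A(u)\1_B(v)\,H(u,v)\,\Re\bigl(\omega\lambda(u)\lambda(v)\bigr).
\]
We choose $\omega\in\{1,\sqrt{-1}\}$ so that $\lVert\Lambda\rVert_1\ge\pi(A)\pi(B)/2$. Then $c/L\le\lVert\Lambda\rVert_1\le C/L$.

\paragraph{The process.}
Let $m_0$ be a large even integer and let $\delta>0$ be small, depending only on $\theta$ and $k$.
For each \emph{scale} $h\ge0$, perform the above construction with $m_h=3^hm_0$, and set $\delta_h=\delta^{3^h}$.
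The resulting objects carry an index $h$, which we omit when the scale is fixed. Note that $n_h=3^hn_0$.

Write $\otimes$ for the concatenation of measures on words, each factor being started from the context left by the preceding letters.
Let $Q_0^b$ be the unit mass on the empty word, and define by induction on $T$
\begin{align}
Q_T^b&=p(\cdot\mid b)\otimes Q_{T-1}+\sum_{h:\,n_h\le T}\delta_h\,\Delta_h\otimes Q_{T-n_h},\label{eqn:first}\\
\Delta_h(u,w,v)&=\Lambda_h(u,v)\,Q^u_{m_h}(w),\qquad u,v\in\{0,1\}^{L_h},\quad w\in\{0,1\}^{m_h}.\nonumber
\end{align}
An interval occupied by a factor $\Delta_h$ is called a \emph{window} of scale $h$. It consists of a left block, a gap and a right block.
Expanding \eqref{eqn:first} writes $Q_T^b$ as a sum over the families of disjoint windows in $[1,T]$, the remaining letters being produced by $p$. We never expand inside a factor $\Delta_h$.
Sorting the terms by their last factor gives
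\begin{equation}\label{eqn:last}
Q_T^b=Q_{T-1}^b\otimes p+\sum_{h:\,n_h\le T}\delta_h\,Q^b_{T-n_h}\otimes\Delta_h .
\end{equation}

The measure $\Delta_h$ does not depend on the context.
It vanishes over every pad of either block, except possibly the last site of the left block. We call these the \emph{null pads} of the window.
They include its first and last sites, and
\begin{equation}\label{eqn:pads}
(i,i+\ell]\text{ contains a null pad whenever }0\le i\le L-\ell\text{ or }L'\le i<n.
\end{equation}

For an increasing $f$ on $\{0,1\}^T$ and $s\le T$, define functions of the first $s$ and $s-1$ letters by
\[
f_s(x)=\sum_yf(x,y)\,Q^{bx}_{T-s}(y),\qquad\nabla_sf=f_s(\cdot,1)-f_s(\cdot,0).
\]
The $f_s$ are not conditional expectations under $Q_T^b$, because they ignore the windows which have already started at time $s$. This is what makes them increasing.

\begin{lemma}\label{lem:compare}
For $\delta$ small, every $Q_T^b$ is a probability measure. Moreover, if $s\le s'\le\min(T,s+n_h)$, then:
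\begin{enumerate}
\item[(a)] the measures $Q^b_{s'}$ and $Q^b_s\otimes\mu_{s'-s}^{\,\cdot}$ are within a factor $e^{3^h}$ of each other;
\item[(b)] for $f$ increasing and $x\ge x'$ in $\{0,1\}^s$, the quantities
\[
f_s(x)-f_s(x')\qquad\text{and}\qquad\E[f_{s'}\mid Y_{\le s}=x]-\E[f_{s'}\mid Y_{\le s}=x']
\]
are non-negative and within a factor $e^{3^h}$ of each other. In particular, so are $\nabla_sf$ and $\partial_sf_{s'}$.
\end{enumerate}
\end{lemma}

Let $Q_T=\sum_b\mu_k(b)Q_T^b$.
Summing $Q_T^b$ over its last letter gives $Q^b_{T-1}$ by \eqref{eqn:last}. Summing it over its first letter gives $\sum_xp(x\mid b)Q^{bx}_{T-1}$ by \eqref{eqn:first}.
The $Q_T$ are therefore the marginals of a stationary sequence $\X$. Moreover, $Q_T$ is the limit, as $s\to\infty$, of the law of the last $T$ letters under $Q^b_{s+T}$.

Given two sites, every window has in its left block a null pad avoiding both.
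All terms containing a window thus disappear from the two-site marginals, and $\kappa_\X=\kappa$.
The next lemma, which is the main step, shows that $\X$ is associated.

\begin{lemma}\label{lem:assoc}
For $\delta$ small, $m_0$ large, any good matrices $H_h$, and all increasing $f,g$ on $\{0,1\}^T$,
\begin{equation}\label{eqn:assoc}
0\le\Cov_{Q_T^b}(f,g)\le\sum_{s=1}^TQ^b_{s-1}(\nabla_sf\,\nabla_sg).
\end{equation}
\end{lemma}

It remains to check that the dependence created across the gaps is visible.

\begin{lemma}\label{lem:beta}
For $m_0$ large, the good matrices $H_h$ can be chosen so that, for every $h$, two stretches $U,V$ of $\X$ of length $n_h-1$, separated by $m_h/2$ sites, satisfy $\beta(U,V)\ge c\,\delta_h$.
\end{lemma}

Given $\tau$, let $h$ be the least scale with $m_h/2\ge\tau$. Then $3^h\le1+6\tau/m_0$, so that
\[
\beta_\X(\tau)\ge c\,\delta\cdot\delta^{6\tau/m_0}.
\]
Neither $c$ nor $\delta$ depends on $m_0$. Taking $m_0$ large proves the theorem.

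\subsection{Proof of Lemma \ref{lem:chain}}

Let $W_1,W_2,\dots$ be independent and uniform on $[0,1]$, and let $Y_t=1$ if and only if $W_t>1-p(1\mid bY_{<t})$.
Then $Y$ is increasing in $W$ and in $b$. We couple chains with different pasts by using the same $W$.

Whatever the past, $W_t<(1-r)/2$ forces a $0$ and $W_t>(1+r)/2$ forces a $1$.
Only the first $k$ transitions depend on the initial context, so \eqref{eqn:k} gives
\begin{equation}\label{eqn:both}
\P(\text{two coupled chains both write the word }y)\ge\tfrac12\mu^{b'}(y)\qquad\text{for every }b'.
\end{equation}
This proves the first assertion.
Also, if two ordered chains disagree at one of the last $k$ sites, they disagree at the next site with conditional probability at least $r/k$.
Let $Y^+\ge Y^-$ be obtained by forcing the $i$-th letter to be $1$ or $0$. Then $\partial_iF=\E[F(Y^+)-F(Y^-)\mid Y_{<i}]$, and the integrand is non-negative.

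The upper bound in (a) is the martingale decomposition of the covariance.
For the lower bound, Harris's inequality given $W_i$ yields $\Cov(F,G)\ge\Cov(\E[F\mid W_i],\E[G\mid W_i])$.
These two increasing functions of $W_i$ rise by $\E\partial_iF$ and $\E\partial_iG$ between two intervals of length $(1-r)/2$, and $(1-r)^2/4\ge1/5$.

For (b), we may take $J=[i,i+\ell]\cap[1,T]$. The chains $Y^\pm$ disagree on all of $J$ with probability at least $(r/k)^\ell$, and we apply \eqref{eqn:both} to the letters after $J$.
Applying \eqref{eqn:both} to the last $T-s$ letters gives (d).

For (c), join $i$ to $s$ by a set $J$ of sites forming $\lceil(s-i)/k\rceil$ steps of length at most $k$.
Prescribe any letters outside $J$. With probability at least $\rho^{s-i+k}((1-r)/2)^{T-|J|}$, both chains write these letters and they disagree on $J$.
Summing over the prescribed letters and using $\osc_JF\ge\osc_{\{s\}}F$ gives the claim.

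\subsection{Proof of Lemmas \ref{lem:blocks} and \ref{lem:signs}: construction of the blocks}

Under $\pi$, let the letters $2,\dots,L-1$ have law $\mu_{L-2}$, and let the two end letters be independent fair bits. Then $\pi\lesssim\mu_L^b$.

Consider a pad $P$ with two sites. Its conditional law given the other letters depends only on the $k$ data letters on each side.
The four conditional probabilities are proportional to products of $k+2$ transition probabilities. By \eqref{eqn:k} they are within a factor $2$ of each other, so they are the side lengths of a plane quadrilateral.
Hence there is a function $\chi_P$ of these $2k+2$ letters, of modulus one, whose conditional mean is zero.
The measure $\lambda(u)=(-1)^{u_1+u_L}\pi(u)\prod_P\chi_P(u)$ satisfies (a).

Let $B$ consist of the words $u$ with the following two properties:
\begin{itemize}
\item the data sites in $(j,L-j]$ carry at least $j$ zeros and $j$ ones;
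\item for each $s\in[1,m]$, there are two data sites $i$ and $i+s$ with $u_i\ne u_{i+s}$.
\end{itemize}
These imply (c) and (d).
Given the preceding letters, each letter takes either value with probability at least $(1-r)/2$.
There are at least $L/2$ data sites in $(j,L-j]$, and at least $L/2$ pairs of data sites for each $s$. Comparison with a binomial law therefore gives $\pi(B^c)\le Ce^{-cL}$.

Call a cell \emph{full} if all its data letters are $1$. A \emph{marker} is a non-full cell followed by $\nu$ full cells.
The probability $q_\nu$ of a marker at a given place decreases exponentially in $\nu$, and $q_{\nu+1}\ge cq_\nu$.
Take the least $\nu$ with $q_\nu\le1/(4m)$. Then $q_\nu\ge c/m$ and $\nu=\mathcal O(\log m)$.
Let $A$ be the set of words of $B$ which start with a marker and contain no other.
Two markers cannot overlap, and given the first one, each later marker has conditional probability at most $2q_\nu$.
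Thus $q_\nu/2-\pi(B^c)\le\pi(A)\le q_\nu$, which gives (b).

For (e), consider the suffixes in $\cA$ whose lengths lie in a given class modulo $k+2$, so that their cells are aligned.
At most one is shorter than a cell.
At most one has length in $[k+2,(\nu+1)(k+2))$: if there were two, the first cell of the shorter would have to be both full and non-full.
The remaining lengths differ by more than $L/2$, since otherwise the longer suffix would have a second marker among its first $L$ letters. As $n\le5L/2$, there are at most $6$ of them.
This proves Lemma \ref{lem:blocks}.

For Lemma \ref{lem:signs}, note that $1\le M\le2^{L-2m}$, the upper bound being the number of possible data.
The real vectors with $\lVert a\rVert_1\le1$ and $\lVert a\rVert_\infty\le1/M$ form a polytope. Its vertices have $M$ entries equal to $\pm1/M$ and the others zero, so there are at most $2^{ML}$ of them.
For a pair of vertices, Hoeffding's inequality shows that the left side of \eqref{eqn:extractor} exceeds $2\sqrt{L/M}$ with probability at most $2e^{-2ML}$.
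We conclude by a union bound, and by separating real and imaginary parts.

\subsection{Proof of Lemma \ref{lem:compare}: comparison with the reference chain}

We argue by induction on $T$. Part (a), applied to the gap, then gives
\begin{equation}\label{eqn:delta}
\lvert\Delta_h\rvert\le Ce^{3^h}\mu^b_{n_h}\qquad\text{for all }b\text{ and all }h\text{ with }n_h\le T.
\end{equation}
For contexts $b\ge b'$, let $\bar\mu$ be the law of the two coupled chains.
Define a signed measure $\bar Q$ on pairs of words by the recursion \eqref{eqn:first}, with the coupled transition in place of $p$, and with $\Delta_h$ writing the same word in both copies.
Its marginals satisfy \eqref{eqn:first}, so they are $Q_T^b$ and $Q_T^{b'}$.

Fix a pair of words in the support of $\bar\mu$. The density of $\bar Q$ with respect to $\bar\mu$ at this pair is $Z(\mathcal W)$, where $\mathcal W$ is the set of all windows in $[1,T]$ and
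\[
Z(\mathcal V)=\sum_{\mathcal S\subset\mathcal V\text{ pairwise disjoint}}\ \prod_{I\in\mathcal S}z_I .
\]
Here $z_I$ is the weight that $\delta_h\Delta_h$ gives to the letters in $I$, divided by their conditional probability under $\bar\mu$.
By \eqref{eqn:both} and \eqref{eqn:delta}, $\lvert z_I\rvert\le C(e\delta)^{3^h}$ if $I$ has scale $h$.

Discard the windows with $z_I=0$.
By Lemma \ref{lem:blocks}(e), each site belongs to at most $K$ remaining windows of each scale.
All windows have length at least $n_0$, so an interval of length at most $n_h$ meets at most $K(3^h+1)\le2K3^h$ of each scale.

Put $\eta_h=2^{-h}/(4K)$. We claim that $Z(\mathcal V)>0$ and
\[
\bigl|\log Z(\mathcal V)-\log Z(\mathcal V\setminus\{I\})\bigr|\le\eta_h
\]
for every $\mathcal V$ and every $I\in\mathcal V$ of scale $h$.
Since $\sum_h\eta_h=1/(2K)$, the claim implies that
\begin{equation}\label{eqn:remove}
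\text{removing windows which meet an interval of length at most }n_h\text{ changes }\log Z\text{ by at most }3^h.
\end{equation}
We prove the claim by induction on $\lvert\mathcal V\rvert$.
Write $Z(\mathcal V)=Z(\mathcal V\setminus\{I\})+z_IZ(\mathcal V')$, where $\mathcal V'$ consists of the windows of $\mathcal V$ disjoint from $I$.
By \eqref{eqn:remove} for the smaller family $\mathcal V\setminus\{I\}$, the ratio $Z(\mathcal V)/Z(\mathcal V\setminus\{I\})$ differs from $1$ by at most $C(e^2\delta)^{3^h}$.
For $\delta$ small, this is at most $\eta_h/2$ for every $h$, and the claim follows.

Thus $\bar Q$ is positive. Its mass is one, because each $\Delta_h$ has mass zero.
The two densities in (a) differ by the windows ending in $(s,s']$, so \eqref{eqn:remove} applies.
For (b), start the coupled chains at time $s$ from $bx$ and $bx'$.
The two quantities are the $\bar\mu$-integrals of the non-negative function $f(x,y)-f(x',y')$ against two densities $Z$, which differ by the windows starting in $(s,s']$. We use \eqref{eqn:remove} again.

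\subsection{Proof of Lemma \ref{lem:assoc}: association}

We first record what the previous lemmas give.
By Lemmas \ref{lem:chain}(b) and \ref{lem:compare}(b),
\begin{equation}\label{eqn:osc}
\E[\osc_Jg_s\mid Y_{<i}]\lh\nabla_ig\qquad\text{for }J\subset[i,i+\ell]\text{ and }i\le s\le\min(T,i+n_h).
\end{equation}
Let $P\subset[i,i+\ell]$ be a null pad of the window $[1,n_h]$. Let $\phi$ be a function which does not depend on the letters in $P$, with $\lvert\phi\rvert\le\psi(Y_{<i})$.
Subtracting from $g_{n_h}$ its value with zeros on $P$, and using \eqref{eqn:delta} and \eqref{eqn:osc}, we obtain
\begin{equation}\label{eqn:pad}
\lvert\Delta_h(\phi\,g_{n_h})\rvert\lh\E\bigl[\1_{\cA_h}(Y_{<i})\,\psi(Y_{<i})\,\nabla_ig\bigr].
\end{equation}
The same holds for a window starting after time $t$, by freezing the first $t$ letters and changing the context.

For a sequence $F=(F_s)$, with $F_s$ a function of the first $s$ letters, define
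\[
(\mathcal KF)_t(x)=\sum_{y\in\{0,1\}}p(y\mid bx)F_{t+1}(x,y)+\sum_{h:\,t+n_h\le T}\delta_h\,\Delta_h\bigl(F_{t+n_h}(x,\cdot)\bigr).
\]
By \eqref{eqn:first}, $\mathcal K$ fixes the constants and the sequences $(f_s)$ and $(g_s)$.
Applying \eqref{eqn:pad} to the first site of each window, with $\phi=1$, gives for $\delta$ small
\begin{equation}\label{eqn:step}
\bigl|f_t-\E[f_{t+1}\mid Y_{\le t}]\bigr|\lesssim\delta\,\nabla_{t+1}f,\qquad\text{and hence}\qquad\lvert f_{t+1}-f_t\rvert\lesssim\nabla_{t+1}f .
\end{equation}

Now take $F_s=f_sg_s$, and set $\Gamma_t=(\mathcal KF)_t-F_t$.
By \eqref{eqn:last}, $\sum_{t=0}^{T-1}Q^b_t((\mathcal KF)_t)=\sum_{s=1}^TQ^b_s(F_s)$. Therefore
\begin{equation}\label{eqn:carre}
\Cov_{Q_T^b}(f,g)=\sum_{t=0}^{T-1}Q^b_t(\Gamma_t).
\end{equation}
Using the sequences fixed by $\mathcal K$, we can write
\[
\Gamma_t=\E\bigl[(f_{t+1}-f_t)(g_{t+1}-g_t)\mid Y_{\le t}\bigr]+\sum_{h:\,t+n_h\le T}\delta_h\,\Delta_h\bigl((f_{t+n_h}-f_t)(g_{t+n_h}-g_t)\bigr).
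\]
By \eqref{eqn:step}, the first term lies between $\frac15-C\delta^2$ and $\frac14+C\delta^2$ times $\nabla_{t+1}f\,\nabla_{t+1}g$.
The other terms have no definite sign. They are controlled by the following estimate, proved in the next subsection.

\begin{lemma}\label{lem:window}
Let $\delta$ be small and $m_0$ large. Suppose that $n=n_h\le T$ and that \eqref{eqn:assoc} holds for words of length $m_h$. Then
\[
\bigl|\Delta_h\bigl((f_n-f_0)(g_n-g_0)\bigr)\bigr|\lh S:=\sum_{i=1}^n\E\Bigl[\Bigl(\1_{\cA_h}(Y_{<i})+\frac1n\Bigr)\nabla_if\,\nabla_ig\Bigr].
\]
\end{lemma}

We prove \eqref{eqn:assoc} by induction on $T$. Let $D$ denote its right side.
Apply Lemma \ref{lem:window} after each time $t$, integrate against $Q^b_t$, and use Lemma \ref{lem:compare}(a).
Summed over $t$, the terms of scale $h$ contribute to \eqref{eqn:carre} at most
\[
(C\delta)^{3^h}\sum_{s=1}^T\sum_xQ^b_{s-1}(x)\,\nabla_sf(x)\,\nabla_sg(x)\Bigl(1+\sum_{t<s}\1_{\cA_h}(x_{t+1},\dots,x_{s-1})\Bigr)
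\]
in absolute value. By Lemma \ref{lem:blocks}(e), this is at most $(K+1)(C\delta)^{3^h}D$.
The covariance therefore lies between $(\frac15-C\delta)D$ and $(\frac14+C\delta)D$. As $C$ does not depend on $T$ or $m_0$, the induction closes for $\delta$ small.

\subsection{Proof of Lemma \ref{lem:window}: the contribution of one window}

The threshold $1/2$ enters through the following inequality on the discrete cube.

\begin{lemma}\label{lem:cube}
Let $F$ be increasing on $\{0,1\}^L$, and set $\mathcal N(F)=\sum_{i=1}^L\rho^iI_i(F)$.
If $x$ has at least $j$ zeros and $j$ ones in $(j,L]$, then $\osc_{[1,j]}F(x)\le2^L(2\rho)^{-j}\mathcal N(F)$.
\end{lemma}

\begin{proof}
Let $e_i=2^{L-1}I_i(F)$ be the sum of the increments of $F$ along all edges of direction $i$.
Let $F^{(l)}$ be the uniform average of $F$ over the first $l$ letters, so that $F^{(L)}$ is a constant.
We have $\lvert F^{(l)}-F^{(l-1)}\rvert\le2^{-l}e_l$ everywhere. Since $2\rho>1$,
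\[
\lvert F^{(j)}-F^{(L)}\rvert\le(2\rho)^{-j}\sum_{l>j}\rho^le_l .
\]
The oscillations of the functions $F(\cdot,z)$, for $z\in\{0,1\}^{L-j}$, sum to at most $\sum_{l\le j}e_l$.
There are at least $2^j$ words $z\ge x_{>j}$. For one of them, the oscillation is thus at most $(2\rho)^{-j}\sum_{l\le j}\rho^le_l$.
For this $z$ and every $y\in\{0,1\}^j$,
\[
F(y,x_{>j})\le F(y,z)\le F^{(L)}+2^{L-1}(2\rho)^{-j}\mathcal N(F).
\]
The words $z\le x_{>j}$ give the symmetric lower bound.
\end{proof}

We turn to Lemma \ref{lem:window}.
Decompose $f_n-f_0$ and $g_n-g_0$ along the times
\[
0,\ 1,\ \dots,\ L-\ell,\ L',\ L'+1,\ \dots,\ n .
\]
Their product is the sum, over consecutive times $s<s'$, of
\[
(f_{s'}-f_s)(g_n-g_{s'})+(g_{s'}-g_s)(f_n-f_{s'})+(f_{s'}-f_s)(g_{s'}-g_s).
\]
The step ending at $n$ contributes $\lh S$ by \eqref{eqn:delta} and \eqref{eqn:step}.
For the other steps, note that $\Delta_h$ annihilates every function of the first $n-1$ letters. By symmetry, it suffices to bound $\Delta_h((f_{s'}-f_s)g_n)$.
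For a step from $i-1$ to $i$, there is a null pad in $(i,i+\ell]$ by \eqref{eqn:pads}. Then \eqref{eqn:pad} and \eqref{eqn:step} give a bound $\lh\E[\1_\cA(Y_{<i})\nabla_if\,\nabla_ig]$, and these bounds sum to at most $S$.

There remains the long step across the gap.
Set $\bar f(u)=\sum_wQ^u_m(w)f_{L'}(u,w)$ and write
\[
f_{L'}-f_{L-\ell}=(f_{L'}-\bar f)+(\bar f-f_L)+(f_L-f_{L-\ell}).
\]
We treat the three terms in turn. By Lemmas \ref{lem:chain}(d) and \ref{lem:compare}(b),
\begin{equation}\label{eqn:frozen}
\sum_v\pi(v)\,\partial_i[g_n(\cdot,v)]\lh\nabla_ig\qquad\text{for }i\le L'.
\end{equation}

\paragraph{Fluctuations inside the gap.}
The first term contributes
\[
\sum_{u,v}\Lambda(u,v)\Cov_{Q^u_m}\bigl(f_{L'}(u,\cdot),\,g_n(u,\cdot,v)\bigr).
\]
By \eqref{eqn:assoc} for words of length $m$ and by Lemma \ref{lem:compare}, each covariance is non-negative and
\[
\lh\sum_{L<i\le L'}\E\bigl[\partial_if_{L'}\,\partial_i[g_n(\cdot,v)]\bigm|Y_{\le L}=u\bigr].
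\]
Since $\lvert\Lambda(u,v)\rvert\lesssim\1_A(u)\mu_L^b(u)\pi(v)$, the contribution is $\lh S$ by \eqref{eqn:frozen}.

\paragraph{Windows leaving the gap.}
In the expansion of $f_L(u)$, the terms in which no window contains both $L'$ and $L'+1$ add up to $\bar f(u)$. Hence
\begin{equation}\label{eqn:cross}
f_L(u)-\bar f(u)=\sum_{h'}\delta_{h'}\sum_{s:\ L\le s<L'<s+n_{h'}\le T}\bigl(Q^u_{s-L}\otimes\Delta_{h'}\bigr)\bigl(f_{s+n_{h'}}(u,\cdot)\bigr).
\end{equation}
Each window $(s,s+n_{h'}]$ in this sum has a null pad in $(q,q+\ell]$ for some $q$ in the set
\[
\mathcal P=\{L'\}\cup\{L'+2m_{h'}:h'<h\}.
\]
Indeed, by \eqref{eqn:pads}, $q=L'$ works unless $L_{h'}-\ell<L'-s<L_{h'}+m_{h'}$.
As $L'-s\le m_h$, that case requires $h'<h$, and then $q=L'+2m_{h'}$ works.

Assign such a $q$ to each window, and split \eqref{eqn:cross} accordingly as $\sum_{q\in\mathcal P}\phi_q(u)$.
By \eqref{eqn:pad} and Lemma \ref{lem:compare}(a),
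\[
\lvert\phi_q(u)\rvert\le e^{3^h}\sum_{h'}(C\delta)^{3^{h'}}\E\Bigl[\sum_s\1_{\cA_{h'}}(Y_{s+1},\dots,Y_q)\,\nabla_{q+1}f\Bigm|Y_{\le L}=u\Bigr].
\]
By Lemma \ref{lem:blocks}(e), this is $\lh\E[\nabla_{q+1}f\mid Y_{\le L}=u]$.
Since $L'\le q<n$, the window $[1,n]$ also has a null pad in $(q,q+\ell]$. So \eqref{eqn:pad} gives
\[
\lvert\Delta_h(\phi_q\,g_n)\rvert\lh\E\Bigl[\1_A(Y_{\le L})\,\E[\nabla_{q+1}f\mid Y_{\le L}]\,\E[\nabla_{q+1}g\mid Y_{\le L}]\Bigr].
\]
Apply both inequalities of Lemma \ref{lem:chain}(a) to $f_n$ and $g_n$ given $Y_{\le L}$, together with Lemma \ref{lem:compare}(b).
The product of the two conditional expectations is then $\lh\sum_{L<i\le n}\E[\nabla_if\,\nabla_ig\mid Y_{\le L}]$.
As $\lvert\mathcal P\rvert=h+1$, the second term contributes $\lh S$.

\paragraph{Decoupling the two blocks.}
Put $\phi=f_L-f_{L-\ell}$ and $J=(L-\ell,L]$. By \eqref{eqn:step} and Lemma \ref{lem:compare}(b),
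\begin{equation}\label{eqn:phi}
\lvert\phi\rvert\lh\sum_{i\in J}\partial_if_L\lesssim\osc_Jf_L .
\end{equation}
The third term contributes $\sum_{u,v}\Lambda(u,v)\phi(u)g^v(u)$, where $g^v(u)=\sum_wQ^u_m(w)g_n(u,w,v)$.
Lemma \ref{lem:compare}(b), applied to $g_n(\cdot,v)$ between the times $L$ and $L'$, shows that $g^v$ is increasing and that $\partial_ig^v\lh\partial_i[g_n(\cdot,v)]$.
Hence $\sum_v\pi(v)\partial_ig^v\lh\nabla_ig$ for $i\le L$, by \eqref{eqn:frozen}.

Write the martingale decomposition $g^v=G(v)+\sum_{i=1}^Ld_i^v$ under $\mu_L^b$. Here $G(v)=\E g^v$, the increment $d_i^v$ depends only on $u_{\le i}$, and $\lvert d_i^v\rvert\le\partial_ig^v$.
For $i\le L-\ell$, the measure $\Lambda$ vanishes over a pad $P\subset(i,i+\ell]$ of the left block. With \eqref{eqn:osc}, this gives
\begin{align*}
\Bigl|\sum_{u,v}\Lambda(u,v)\phi(u)d_i^v(u)\Bigr|
&\lh\E\bigl[\1_\cA(Y_{<i})\,(\osc_Pf_L+\osc_Pf_{L-\ell})\,\nabla_ig\bigr]\\
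&\lh\E\bigl[\1_\cA(Y_{<i})\,\nabla_if\,\nabla_ig\bigr].
\end{align*}
For $i\in J$, let $i_0=L-\ell+1$. By \eqref{eqn:phi} and \eqref{eqn:osc}, we have $\lvert\phi\rvert\lh\nabla_{i_0}f$, and likewise $\nabla_ig\lh\osc_Jg_L\lh\nabla_{i_0}g$. The same bound thus holds with $i_0$ in place of $i$ on the right side.
Altogether, the increments $d_i^v$ contribute $\lh S$.

\paragraph{Cancellation of the signs.}
We are left with $\Sigma=\sum_{u,v}\Lambda(u,v)\phi(u)G(v)$, where $G$ is increasing.
As $\Lambda$ vanishes over the first letter of $v$, we may replace $G(v)$ by $\phi'(v)=G(v)-G(0,v_2,\dots,v_L)$, which lies between $0$ and $\osc_{\{1\}}G(v)$.
Let $a$ and $a'$ be the vectors obtained by summing $\1_A\lambda\phi$ and $\1_B\lambda\phi'$ over the $4^m$ values of the pad letters.
Then $\lvert\Sigma\rvert\le\lvert\sum_{x,y}H(x,y)a(x)a'(y)\rvert$.

Let $F$ be the function $f_L$ with its arguments read backwards, so that the sites of both blocks are numbered from the gap outwards.
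We have $\pi\lesssim2^{-L}(1+r)^L$, and the uniform mean of $\osc_{[1,\ell]}F$ is at most $2^\ell\sum_{i\le\ell}I_i(F)\lesssim\mathcal N(F)$.
With \eqref{eqn:phi}, this bounds $\lVert a\rVert_1$. Lemmas \ref{lem:cube} and \ref{lem:blocks}(c) bound $\lVert a\rVert_\infty$. By the definition of $M$, we find
\[
\max\bigl(\lVert a\rVert_1,\,M\lVert a\rVert_\infty\bigr)\lh(1+r)^L\mathcal N(F),
\]
and the same holds for $a'$ and $G$. Since $H$ is good,
\begin{equation}\label{eqn:sigma}
\lvert\Sigma\rvert\lh(1+r)^{2L}\sqrt{L/M}\;\mathcal N(F)\,\mathcal N(G).
\end{equation}

Fix $i,i'\in[1,L]$, and let $s=L+1-i$ and $s'=L'+i'$ be the corresponding sites of the window. Then $s'-s=m+i+i'-1$.
By Lemma \ref{lem:compare}(a), $I_{i'}(G)\lh(1+r)^{L'}I_{s'}(g_n)$.
Lemmas \ref{lem:chain}(c) and \ref{lem:compare}(b) give
\[
(1-r)^LI_i(F)\lh\E[\partial_sf_n],\qquad\rho^{m+i+i'}(1-r)^nI_{s'}(g_n)\lesssim\E[\partial_sg_n].
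\]
By Lemma \ref{lem:chain}(a), the product of the right sides is $\lesssim\Cov(f_n,g_n)\lh nS$.
Summing over $i$ and $i'$ and inserting the result in \eqref{eqn:sigma}, we get
\[
\lvert\Sigma\rvert\lh nL^{5/2}\Bigl(\frac{1+r}{1-r}\Bigr)^{2n}\rho^{-m}M^{-1/2}\,S .
\]
Here $((1+r)/(1-r))^{2n}\le2^{6m}$, $\rho^{-m}\le2^m$ and $M^{-1/2}\lesssim2^m(2\rho)^{-L/10}$. Therefore
\[
\lvert\Sigma\rvert\lh m^{7/2}\Bigl(2^8(2\rho)^{-(k+2)/10}\Bigr)^mS\lesssim S
\]
by \eqref{eqn:k}. This completes the proof.

\subsection{Proof of Lemma \ref{lem:beta}: a lower bound for $\beta$}

We choose the matrices successively. Fix $h$, and split $[1,T]$, with $T=2(n-1)+m/2$, into the sites of $U$, an interval $E$ of length $m/2$, and the sites of $V$.
Since $T<n_{h+1}$, the law of $(U,V)$ does not involve the larger scales. The laws of $U$ and of $V$ do not involve scale $h$ either.

Sort the terms of $Q_T$ by the position $(t,t+n]$ of their first window of scale $h$, if there is one, and sum over the letters in $E$.
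A term disappears if $E$ contains a null pad of this window other than its last site. This is the case in particular if $t\ge n-1$.
Let $\mathcal T$ be the set of the $m/2+1$ values of $t$ for which $E$ lies in the gap.
Every window of scale $h$ meets $E$, so by \eqref{eqn:pads} at most $3\ell$ other values of $t$ survive.
The law of $(U,V)$ is therefore
\[
\sigma+\delta_h\sum_{t\in\mathcal T}\sigma_t+\sigma',
\]
where $\sigma$ does not depend on $H$, $\lVert\sigma'\rVert_1\le3\ell\,\delta_h\lVert\Lambda\rVert_1$, and $\sigma_t$ is the image of $Q_t\otimes\Delta_h\otimes Q_{T-t-n}$.
For $t\in\mathcal T$, the sign of this last measure does not depend on the letters in $E$, so $\lVert\sigma_t\rVert_1=\lVert\Lambda\rVert_1$.

At a given value of $(U,V)$, each $\sigma_t$ is an entry of $H$ times a number which does not depend on $H$.
By Lemma \ref{lem:blocks}(e) and (d), at most $K$ of these numbers are non-zero, and the corresponding entries are distinct.
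If the entries of $H$ are independent uniform signs, the mean of $\lvert\sum_t\sigma_t\rvert$ is thus at least $\max_t\lvert\sigma_t\rvert\ge K^{-1}\sum_t\lvert\sigma_t\rvert$.
So $\lVert\sum_t\sigma_t\rVert_1$ has mean at least $\lvert\mathcal T\rvert\lVert\Lambda\rVert_1/K$, while it never exceeds $\lvert\mathcal T\rvert\lVert\Lambda\rVert_1$.
By Lemma \ref{lem:signs}, some good $H$ makes it at least $\lvert\mathcal T\rvert\lVert\Lambda\rVert_1/(2K)$.

The matrix $-H$ is also good, and it changes the sign of every $\sigma_t$.
By the triangle inequality, one of these two matrices gives
\[
2\beta(U,V)\ge\delta_h\Bigl(\frac m{4K}-3\ell\Bigr)\lVert\Lambda\rVert_1\ge c\,\delta_h .
\]

\section{Proof of Proposition \ref{prop:line}}\label{sec:line}

Apply Lemma \ref{lem:beta} with $\theta=3/4$, $h=0$ and $m_0=2^j$, for every large integer $j$.
This gives associated vectors $(U^j,V^j)$, in which $U^j$ and $V^j$ are binary words of length $l_j\le C2^j$, such that
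\[
\beta(U^j,V^j)\ge c,\qquad\epsilon_j:=\Cov\bigl(\lVert U^j\rVert_1,\lVert V^j\rVert_1\bigr)\le Ce^{-c2^j}.
\]
Set $p_j=2^{-j^2}$ and $T_j=p_j^{-3}$.
Let $\Xi=(\Xi_j^1,\Xi_j^2)_j$ be a family of independent Poisson processes of \emph{centres} on $\R$, where $\Xi_j^1$ and $\Xi_j^2$ have rate $p_j$.
A centre is \emph{isolated} if no other centre of the same process lies within distance $1$.
Two isolated centres $x\in\Xi_j^1$ and $y\in\Xi_j^2$ are \emph{matched} if $\lvert y-x-T_j\rvert<1/2$. Each centre has at most one match.

Given $\Xi$, attach words to the centres as follows, all draws being independent.
A matched pair receives a copy of $(U^j,V^j)$.
An isolated centre without a match receives a copy of $U^j$ if it belongs to $\Xi_j^1$, and of $V^j$ if it belongs to $\Xi_j^2$.
Any other centre receives the word made of $l_j$ ones.

Fix numbers $a^e_{j,i}\in(0,1)$, for $e\in\{1,2\}$ and $0\le i\le l_j$, which are linearly independent over $\mathbb Q$.
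A centre $x\in\Xi_j^e$ with word $w$ gives $N$ an atom at $x$, an atom at $x+a^e_{j,0}$, and an atom at $x+a^e_{j,i}$ for each $i\ge1$ with $w_i=1$.
The process $N$ is stationary.
Its moments are finite, because $N((0,1])\le\sum_{j,e}(l_j+2)\,\Xi_j^e((-1,1])$ and $\sum_jp_j(l_j+2)^q<\infty$ for every $q$.
Almost surely, no two centres differ by an integer combination of the $a^e_{j,i}$.
Hence $N$ is simple, and the centres of $\Xi_j^e$ are the points $x$ such that $x$ and $x+a^e_{j,0}$ are both atoms. In particular, a centre $x$ and its word can be read from the restriction of $N$ to $[x,x+1)$.

Given $\Xi$, the process $N$ is an increasing function of independent associated vectors, so it is associated.
Its conditional law is also stochastically increasing in $\Xi$.
Indeed, when centres are added, the words of the old centres which remain isolated keep their joint law, and the other old centres receive the maximal word.
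For increasing $f$ and $g$, both terms of
\[
\Cov(f(N),g(N))=\E\bigl[\Cov(f(N),g(N)\mid\Xi)\bigr]+\Cov\bigl(\E[f(N)\mid\Xi],\E[g(N)\mid\Xi]\bigr)
\]
are therefore non-negative, the second by the association of Poisson processes \citep[Theorem 20.4]{Last2017}. So $N$ is associated.

Apply the same decomposition to the counts of $(-s,0]$ and $(\tau,\tau+s]$, with $\tau>4$.
The conditional means depend only on the centres in $(-\infty,1]$ and in $(\tau-2,\infty)$ respectively, so the second term vanishes.
Only the matched pairs with $x\le0$ and $y>\tau-1$ contribute to the first term, each by at most $\epsilon_j$. Thus
\[
R_N(\tau)\le\sum_{j:\,T_j+2>\tau}\epsilon_j(T_j+2)\le\tau^{-\gamma}\sum_j\epsilon_j(T_j+2)^{1+\gamma},
\]
and the last series converges for every $\gamma>0$.

Finally, fix $\tau$, and consider the matched pairs of index $j$ with $x<-2$ and $y>\tau+1$.
These pairs and their words are determined by the restrictions of $N$ to $(-\infty,0]$ and $(\tau,\infty)$.
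Their number has mean asymptotic to $T_jp_j^2\to\infty$.
Sorting them by the integer part of $x$ writes this number as a sum of indicators with bounded range of dependence. Its variance is therefore at most a constant times its mean, and it tends to infinity in probability.

The positions of these pairs have the same distribution under the joint law of the two restrictions and under the product of their marginals.
Given the positions, the pairs of words are independent. Their common law is $\P_{(U^j,V^j)}$ in the first case, and $\P_{U^j}\otimes\P_{V^j}$ in the second.
Choose a set on which these two laws differ by at least $c$.
By Chebyshev's inequality, its empirical frequency tells the two cases apart with probability tending to one as $j\to\infty$. Hence $\beta_N(\tau)=1$.

\end{document}
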